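\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cl}{Cl}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\allowdisplaybreaks

\begin{document}
\title{The Small-Error Sample Complexity of Composite Quantum Hypothesis Testing Is NP-Hard to Approximate Below a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two finite sets of quantum states, the largest pairwise fidelity determines the sample complexity of composite quantum hypothesis testing (QHT) up to a factor that tends to two as the target error vanishes. We show that no polynomial-time algorithm improves this factor unless $\mathrm P=\mathrm{NP}$. Given one state and a list of $m$ alternatives in dimension $m+3$, all written as explicit matrices, it is NP-hard to decide whether the known upper bound or the known lower bound is nearly tight. For every fixed $\varepsilon>0$, this holds at all target errors $\delta\le\exp(-m^{\varepsilon})$, and for the error exponent. It holds with all pairwise fidelities close to any prescribed value in $(0,1)$. In the asymmetric setting, we encode the clique number of a graph in the composite Stein exponent. That exponent is therefore NP-hard to approximate within a factor $m^{1-\varepsilon}$, while the worst pair of states achieves a factor $m$. Thus, unless $\mathrm P=\mathrm{NP}$, neither exponent has a formula computable in polynomial time, in contrast to the classical case.
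\end{abstract}

\section{Introduction}
Quantum hypothesis testing (QHT) asks which of two descriptions fits a system of which $n$ copies are available. When each description is a single state, the optimal error decays at a rate given by a short formula. This is the Chernoff divergence in the symmetric setting \cite{audenaert2007,nussbaum2009}, and the relative entropy in the asymmetric setting \cite{hiai1991,ogawa2000}.

In \emph{composite} QHT, each description is an \emph{uncertainty set} of states, and one measurement must work for all of them. For finite sets of commuting states, or of pure states, the exponents are those of the worst pair \cite{audenaert2014,mosonyi2022}. They are then easy to compute.

The general case has resisted a comparable answer. The worst-pair formula fails for continuous families \cite{hiai2009,berta2021}, and even for one state against two \cite{mosonyi2022}. General expressions involve regularized divergences \cite{berta2021,fang2025}. Recent work gives a criterion for removing the regularization \cite{beigi2025} and solves structured cases \cite{hayashi2026}. Frenkel, Mosonyi, Vrana and Weiner \cite{frenkel2025} improve the single-copy bounds by enlarging each uncertainty set to a hull. They determine this hull for commuting sets and for sets of two states, and ask for an efficiently verifiable description in general.

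Simpson, Palias and Jose \cite{simpson2026} approach the problem through its \emph{sample complexity} $n^\ast(\delta)$, the number of copies needed to reach error $\delta$. Building on \cite{cheng2025,audenaert2014}, they bound it in terms of the largest pairwise fidelity $F_{\max}$. For finite sets and small $\delta$, their bounds place $n^\ast(\delta)$ between about $\frac12$ and $1$ times $\ln(1/\delta)/\ln(1/F_{\max})$. It is natural to look for a finer quantity that closes this gap and can still be evaluated from the density matrices.

This paper shows that \textbf{the factor two cannot be improved in polynomial time}, unless $\mathrm P=\mathrm{NP}$. First, we prove that it is NP-hard to tell the two ends of the above interval apart, for one state against $m$ alternatives and $\delta\le\exp(-m^\varepsilon)$ (Theorem~\ref{th:main}). So two is the threshold of efficient approximation for the symmetric exponent. Second, we construct $m$ states from any graph $G$ on $m$ vertices, such that the composite Stein exponent is a known multiple of $(1+o(1))/\omega(G)$, where $\omega(G)$ is the clique number (Theorem~\ref{th:stein}). This gives the approximation threshold $m^{1-o(1)}$ for that exponent. It also shows that membership in the hull of \cite{frenkel2025} is NP-hard. In all these instances the number of states and the dimension grow, and some eigenvalues are exponentially small.

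Hardness results are known for Holevo capacity \cite{beigi2007} and for regularized minimum output entropy \cite{harrow2013}. Those quantities contain an optimization over a continuum of input states. Here the candidate states form a short list, and the difficulty lies in how their tensor powers overlap. Our symmetric construction starts from the observation that averaging over a phase can lower the exponent \cite{hiai2009,berta2021}. We combine it with Bernstein's lemma on polynomial growth \cite{ransford1995} and the clique polynomial of Cartier and Foata \cite{cartier1969}.

\section{Problem Setting}
\subsection{Notation}
We write $A\preceq B$ for the positive semi-definite order and $\Pi_V$ for the projector onto a subspace $V$. The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$. The Chernoff divergence is $C(\rho,\sigma):=-\ln\inf_{0<s<1}\tr(\rho^{1-s}\sigma^s)$, and $D(\rho\|\sigma)$ is the relative entropy. Graphs are simple, $i\sim j$ denotes adjacency, and the empty set counts as a clique.

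\subsection{Composite Quantum Hypothesis Testing}
Let $\mathcal D_1,\mathcal D_2$ be finite sets of states on $\mathbb C^d$. A test $0\preceq\Pi\preceq I$ on $n$ copies accepts $\mathcal D_1$. Its worst-case errors are
\begin{align*}
\alpha_n(\Pi)&:=\max_{\rho\in\mathcal D_1}\tr\bigl((I-\Pi)\rho^{\otimes n}\bigr),\\
\beta_n(\Pi)&:=\max_{\sigma\in\mathcal D_2}\tr(\Pi\sigma^{\otimes n}).
\end{align*}
We use equal priors, and put
\begin{align*}
P_{e,\min}(n)&:=\min_\Pi\tfrac12\bigl(\alpha_n(\Pi)+\beta_n(\Pi)\bigr),\\
n^\ast(\delta)&:=\inf\{n\in\mathbb N:P_{e,\min}(n)\le\delta\}.
\end{align*}
Let $\underline C$ and $\overline C$ be the lower and upper limits of $-\frac1n\ln P_{e,\min}(n)$. Our results apply to both.

The following bounds are the ones whose optimality we study. Here $F_{\max}$ is the maximum of $F$ over $\mathcal D_1\times\mathcal D_2$.
\begin{theorem}[\cite{simpson2026}]\label{th:known}
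If $0<F_{\max}<1$ and $0<\delta<\frac14$, then
\begin{equation*}
\frac{\ln\frac1{4\delta}}{-2\ln F_{\max}}\le n^\ast(\delta)\le
\Biggl\lceil\frac{\ln\frac{\sqrt{|\mathcal D_1||\mathcal D_2|}}{2\delta}}{-\ln F_{\max}}\Biggr\rceil .
\end{equation*}
\end{theorem}
Letting $\delta\to0$ gives
\begin{equation}\label{eq:sandwich}
-\ln F_{\max}\le\underline C\le\overline C\le-2\ln F_{\max}.
\end{equation}

\subsection{Computational Model}
An instance lists every state as a $d\times d$ matrix whose entries have rational real and imaginary parts, written in binary. Running times are measured in the length of this list, so they may be polynomial in $d$. An approximation of $Q\ge0$ within a factor $a$ is a number in $[Q,aQ]$. We use the following theorem of H{\aa}stad \cite{hastad1999}, in the derandomized form of Zuckerman \cite{zuckerman2007}.
\begin{theorem}[\cite{hastad1999,zuckerman2007}]\label{th:clique}
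For every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to decide whether a graph $G$ on $\nu$ vertices has $\omega(G)\ge\nu^{1-\varepsilon}$ or $\omega(G)\le\nu^\varepsilon$, given that one of these holds.
\end{theorem}

\section{Main Results: Hardness of the Sample Complexity}
We first relate error probabilities to polynomials. We then attach uncertainty sets to a graph, bound their error from below and from above, and deduce the hardness result.

\subsection{Analysis of the Error Through Polynomials}
A homogeneous polynomial $P$ of degree $n$ on $\mathbb C^d$ has the form $P(\phi)=\langle P|\phi^{\otimes n}\rangle$ for a unique symmetric tensor $\ket P$. For $0\preceq\sigma\preceq I$, define
\begin{equation*}
\|P\|_\sigma^2:=\bra P\sigma^{\otimes n}\ket P,\qquad \|P\|:=\|P\|_I .
\end{equation*}
The projector onto $\ket P$ is a test that accepts $\sigma^{\otimes n}$ with probability $\|P\|_\sigma^2/\|P\|^2$. Distinct monomials are orthogonal and have norm at most one.

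\begin{lemma}\label{lem:norm}
Let $0\preceq\sigma\preceq I$.
\begin{enumerate}
\item[(a)] $\|P\|_\sigma\le\|P\|$ and $\|PQ\|_\sigma\le\|P\|_\sigma\|Q\|_\sigma$.
\item[(b)] Suppose that $0\preceq\tau\preceq\sigma\preceq\tau+\lambda I$, and that $P$ has degree $q$ and vanishes on the support of $\tau$. Then $\|P\|_\sigma^2\le q\lambda\|P\|^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first bound follows from $\sigma^{\otimes n}\preceq I$. The tensor $\ket{PQ}$ is the projection of $\ket P\otimes\ket Q$ onto the symmetric subspace. This projection commutes with tensor powers of $\sigma$, which gives the second bound. For (b), polarization gives $\tau^{\otimes q}\ket P=0$. A telescoping sum bounds the operator norm of $\sigma^{\otimes q}-\tau^{\otimes q}$ by $q\lambda$.
\end{IEEEproof}

Polynomials of low degree that vanish on suitable subspaces will thus give good tests. The next lemma works in the opposite direction. Its proof is that of Bernstein's lemma \cite{ransford1995}.

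\begin{lemma}\label{lem:line}
Let $g$ be a univariate polynomial of degree $N\ge1$ with $|g(0)|=1$. Let $0<r<1$ and $\ket{\phi(z)}=\ket{\phi_0}+z\ket{\phi_1}$. Suppose that, whenever $|g(z)|\le r$, some $j$ satisfies $\proj{\phi(z)}\preceq\kappa\sigma_j$. Then, for all $n$,
\begin{equation*}
\proj{\phi_0}^{\otimes n}\preceq\bigl(\kappa r^{-2/N}\bigr)^n\sum\nolimits_j\sigma_j^{\otimes n}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix a vector $\ket\Phi$. The polynomial $p(z):=\langle\Phi|\phi(z)^{\otimes n}\rangle$ has degree at most $n$. Where $|g|\le r$, it satisfies
\begin{equation*}
|p|^2\le B^2:=\kappa^n\sum\nolimits_j\bra\Phi\sigma_j^{\otimes n}\ket\Phi .
\end{equation*}
The function $p^N/g^n$ is holomorphic on $\{|g|>r\}\cup\{\infty\}$. On the boundary of this set its modulus is at most $B^Nr^{-n}$. The maximum principle at $z=0$ gives $|p(0)|\le Br^{-n/N}$.
\end{IEEEproof}

When applying this lemma we use a simple estimate. If $|\zeta|=1$ and $|z^M-\zeta|\le r\le\frac12$, then
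\begin{equation}\label{eq:root}
|z-z'|\le 2r/M\quad\text{for some $z'$ with }(z')^M=\zeta .
\end{equation}
Indeed, the derivative of $(1+w)^{1/M}$ has modulus at most $2/M$ for $|w|\le\frac12$.

Graphs enter through the clique polynomial
\begin{equation*}
\Cl_H(c):=\sum_{S\text{ clique of }H}\ \prod_{i\in S}(-c_i).
\end{equation*}
It has one variable for each vertex of $H$, but degree only $\omega(H)$.
\begin{lemma}\label{lem:cancel}
If $c_j=1$ for some vertex $j$, and $c_i=0$ for all $i\ne j$ not adjacent to $j$, then $\Cl_H(c)=0$.
\end{lemma}
\begin{IEEEproof}
Only cliques contained in $\{j\}\cup\{i:i\sim j\}$ contribute. They come in pairs $S$ and $S\cup\{j\}$, whose terms cancel.
\end{IEEEproof}

\subsection{Uncertainty Sets from a Graph}\label{sec:construction}
Fix $f\in(0,1)$. Let $1/\gamma$ be a positive integer with
\begin{equation}\label{eq:gamma}
\gamma\le\min\{f,(1-f)/8\}.
\end{equation}
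Let $G$ have vertex set $\mathbb Z_\nu$, with $\nu\ge2$, and put
\begin{equation*}
M:=\lceil\log_2\nu\rceil/\gamma,\quad m:=\nu M,\quad W:=m/\gamma,\quad\mu:=1/W .
\end{equation*}
Let $1\le k\le N\le\nu$ be integers such that
\begin{equation}\label{eq:gap}
N/k\ge112\,\gamma^{-2}\ln^2W .
\end{equation}
Set $\lambda:=2^{-\lfloor\gamma NM\rfloor}$. Then
\begin{equation}\label{eq:lambda}
\tfrac12\gamma NM\le\ln(1/\lambda)\le\gamma NM,\qquad\lambda\le\lambda^\gamma\le W^{-56}.
\end{equation}

Define a graph $H$ on $\mathbb Z_m$ by joining distinct $i,j$ when their residues modulo $\nu$ are equal or adjacent in $G$. Then $\omega(H)=M\omega(G)$. In this construction, $\sim$ refers to $H$.

Let $\mathcal K$ have orthonormal basis $\ket0$, $\ket1$ and $\ket{e_j}$ for $j\in\mathbb Z_m$. The full space is $\mathcal K\oplus\mathbb C\ket\perp$, of dimension $m+3$. With $z_j:=e^{2\pi\mathrm ij/m}$, define
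\begin{align*}
\rho&:=f\proj0+(1-f)\proj\perp,\\
\ket{\psi_j}&:=\sqrt f\ket0+z_j\bigl(\sqrt{1-f}\ket1+\mu\ket{e_j}\bigr),\\
\tau_j&:=\proj{\psi_j}+\mu\sum\nolimits_{i\sim j}\proj{e_i},\\
\sigma_j&:=(\tau_j+\lambda\Pi_{\mathcal K})/Z_j .
\end{align*}
The normalization constants satisfy $1\le Z_j\le1+3\gamma$. We take $\mathcal D_1=\{\rho\}$ and $\mathcal D_2=\{\sigma_j:j\in\mathbb Z_m\}$, and write $V_j$ for the support of $\tau_j$.

Up to small terms, the alternatives are pure states spread around a circle. The graph affects only the small terms. A clique makes its part of the circle behave like a continuous family, whereas the absence of large cliques lets a test treat the alternatives separately.

\subsection{Lower Bound from a Large Clique}
\begin{proposition}\label{prop:lower}
In the setting of Section~\ref{sec:construction}, if $\omega(G)\ge N$, then for all $n$,
\begin{equation*}
P_{e,\min}(n)\ge\frac1{2m}\,f^ne^{-9\gamma n}.
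\end{equation*}
\end{proposition}
\begin{IEEEproof}
Let $S_0$ be a clique of $G$ of size $N$. Its preimage $S\subseteq\mathbb Z_m$ is a clique of $H$. We apply Lemma~\ref{lem:line} with
\begin{align*}
g(z)&:=\prod_{j\in S}(z-z_j)=\prod_{a\in S_0}\bigl(z^M-e^{2\pi\mathrm ia/\nu}\bigr),\\
\ket{\phi_0}&:=\sqrt f\ket0,\qquad r:=\lambda\nu^{-N},\\
\ket{\phi_1}&:=\sqrt{1-f}\ket1+\mu\sum\nolimits_{i\in S}\ket{e_i}.
\end{align*}
Suppose that $|g(z)|\le r$. The $\nu$-th roots of unity are at least $4/\nu$ apart. In the second product, all factors but the smallest therefore have modulus at least $2/\nu$, so the smallest has modulus at most $\lambda$. By \eqref{eq:root}, $|z-z_j|\le\lambda$ for some $j\in S$.

Write $\ket{\phi(z)}=\ket{\psi_j}+\ket b+\ket c$, where
\begin{equation*}
\ket b:=z_j\mu\sum_{i\in S\setminus\{j\}}\ket{e_i},\qquad\ket c:=(z-z_j)\ket{\phi_1}.
\end{equation*}
Since $S$ is a clique, $\ket b$ involves only neighbours of $j$. Moreover, $\|b\|^2\le\gamma\mu$ and $\|c\|^2\le2\lambda^2\le\gamma\lambda$. Cauchy--Schwarz gives
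\begin{align*}
&\proj{\phi(z)}\\
&\quad\preceq(1+2\gamma)\bigl(\proj{\psi_j}+\gamma^{-1}\proj b+\gamma^{-1}\proj c\bigr)\\
&\quad\preceq(1+2\gamma)Z_j\sigma_j\preceq e^{5\gamma}\sigma_j .
\end{align*}
The degree of $g$ is $NM$. By \eqref{eq:lambda} and the choice of $M$, we have $r^{-2/(NM)}\le e^{4\gamma}$. Hence
\begin{equation*}
f^n\proj0^{\otimes n}\preceq e^{9\gamma n}\sum\nolimits_j\sigma_j^{\otimes n}.
\end{equation*}
If a test accepts $\ket0^{\otimes n}$ with probability $u$, then $\alpha_n\ge f^n(1-u)$ and $\beta_n\ge f^ne^{-9\gamma n}u/m$. Adding these bounds proves the claim.
\end{IEEEproof}

\subsection{Upper Bound in the Absence of Large Cliques}
Let $y,t,x_j$ be the coordinates on $\mathcal K$ along $\ket0,\ket1,\ket{e_j}$. We first isolate each subspace $V_j$ by a polynomial whose degree depends on the clique number rather than on the number of states.

\begin{lemma}\label{lem:isolate}
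Suppose that $\omega(G)\le k$, and put $q:=2kM$. There are homogeneous polynomials $\chi_j$ of degree $q$ such that $\chi_j=y^q$ on $V_j$, $\chi_j=0$ on $V_i$ for $i\ne j$, and $1+\|\chi_j\|\le W^{2q}$.
\end{lemma}
\begin{IEEEproof}
Define the linear forms
\begin{equation*}
\xi_i:=\frac{\sqrt f}{\mu z_i}\,x_i,\qquad s_{ji}:=\frac{\sqrt{f/(1-f)}\;t-z_jy}{z_i-z_j}\quad(i\ne j).
\end{equation*}
On $V_i$ we have $\xi_i=y$ and $s_{ji}=y$. Also on $V_i$, $\xi_{i'}=0$ whenever $i'\ne i$ and $i'\not\sim i$. On $V_j$ we have $s_{ji}=0$.

Let $H_j$ be the subgraph induced on the neighbours of $j$, and set
\begin{equation*}
\chi_j:=y^{q-1}\,\xi_j\,\Cl_{H_j}\bigl((\xi_is_{ji}/y^2)_{i\sim j}\bigr).
\end{equation*}
This is a polynomial because $\omega(H_j)\le kM-1$. It suffices to check its values where $y\ne0$, since these points are dense in each $V_i$. On $V_j$ only the empty clique contributes, so $\chi_j=y^q$. On $V_i$ with $i\ne j$ and $i\not\sim j$, the factor $\xi_j$ vanishes. On $V_i$ with $i\sim j$, the clique polynomial vanishes by Lemma~\ref{lem:cancel}.

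All these linear forms have norm at most $W$, since $|z_i-z_j|\ge4/m$ and $\gamma\le\sqrt{1-f}$. There are at most $(m+1)^{kM}\le W^{q/2}$ cliques in $H_j$. Lemma~\ref{lem:norm}(a) gives $\|\chi_j\|\le W^{3q/2}$.
\end{IEEEproof}

\begin{proposition}\label{prop:upper}
In the setting of Section~\ref{sec:construction}, if $\omega(G)\le k$, then for all $n\ge n_0:=\lceil14kM\gamma^{-1}\ln W\rceil$,
\begin{equation*}
P_{e,\min}(n)\le f^{2n}e^{4\gamma n}.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Put $q:=2kM$, $\ell:=\lfloor\gamma n/(7q\ln W)\rfloor\ge1$ and $n':=n-2\ell q\ge\ell$. By \eqref{eq:gap} and \eqref{eq:lambda},
\begin{equation}\label{eq:ell}
W^{7q\ell}\le e^{\gamma n},\qquad\lambda^{\ell/2}\le W^{-n},
\end{equation}
where the second bound uses $\ell\ge\gamma n/(28kM\ln W)$.

The linear form $h_j:=fy+\sqrt{f(1-f)}\,\bar z_jt$ equals $y$ on $V_j$. It satisfies $\|h_j\|=\sqrt f$ and $\|y-h_j\|\le1$. Define
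\begin{align*}
A_j&:=\sum_{a=\ell}^{2\ell}\binom{2\ell}a\chi_j^a(y^q-\chi_j)^{2\ell-a},\\
B_j&:=\sum_{a=0}^{\ell-1}\binom{n'}a(y-h_j)^ah_j^{n'-a},\\
E&:=\sum\nolimits_jA_jB_j,\qquad P:=y^n-E .
\end{align*}
We show that $P$ is close to $y^n$ and small on every alternative.

First, Lemma~\ref{lem:norm}(a) gives $\|A_j\|\le4^\ell W^{4q\ell}$ and $\|B_j\|\le2^n$. Since $\sum_{a<\ell}\binom{n'}a\le\gamma^{-\ell}(1+\gamma)^{n}$, it also gives
\begin{equation*}
\|B_j\|\le\gamma^{-\ell}e^{\gamma n}f^{(n'-\ell)/2}.
\end{equation*}
Each of $m$, $4$, $1/\gamma$ and $1/f$ is at most $W$. Therefore
\begin{equation}\label{eq:E}
\|E\|\le W^{(5q+4)\ell}e^{\gamma n}f^{n/2}\le e^{2\gamma n}f^{n/2}.
\end{equation}
By \eqref{eq:gamma}, this is at most $e^{-2\gamma n}\le\frac12$. In particular, $\|P\|\ge\frac12$.

Next, fix $j$ and put $\eta:=\sqrt{q\lambda}\le1$. The polynomials $y-h_j$, $y^q-\chi_j$ and $\chi_i$ for $i\ne j$ vanish on $V_j$. By Lemma~\ref{lem:norm}(b), each has $\sigma_j$-norm at most $\eta$ times its norm. Every binomial term in the three expressions below contains at least $\ell$ such factors. Thus
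\begin{align*}
\|y^{n'}-B_j\|_{\sigma_j}&\le2^n\eta^\ell,\\
\|y^{2\ell q}-A_j\|_{\sigma_j}&\le4^\ell W^{4q\ell}\eta^\ell,\\
\|A_i\|_{\sigma_j}&\le4^\ell W^{4q\ell}\eta^\ell\qquad(i\ne j).
\end{align*}
Now write
\begin{equation*}
P=y^{2\ell q}(y^{n'}-B_j)+(y^{2\ell q}-A_j)B_j-\sum_{i\ne j}A_iB_i .
\end{equation*}
Using $m+1\le W$, $q\le W$ and \eqref{eq:ell}, we obtain
\begin{equation}\label{eq:P}
\|P\|_{\sigma_j}\le2^nW^{7q\ell}\lambda^{\ell/2}\le(2e^\gamma/W)^n\le f^n .
\end{equation}

Finally, take the test
\begin{equation*}
\Pi:=\bigl(I-\Pi_{\mathcal K}^{\otimes n}\bigr)+\proj P/\|P\|^2 .
\end{equation*}
The only part of $\rho^{\otimes n}$ that it can reject is $f^n\proj0^{\otimes n}$. The distance from $\ket0^{\otimes n}$ to the line through $\ket P$ is at most $\|E\|$. So \eqref{eq:E} gives $\alpha_n(\Pi)\le f^{2n}e^{4\gamma n}$. Each $\sigma_j$ is supported on $\mathcal K$, so \eqref{eq:P} gives $\beta_n(\Pi)\le4f^{2n}\le f^{2n}e^{4\gamma n}$.
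\end{IEEEproof}

The polynomial $\chi_j$ may have exponentially many terms. This does not affect the reduction, which only has to write down the states.

\subsection{The Approximation Threshold}
\begin{theorem}\label{th:main}
Fix a rational $f\in(0,1)$ and $\varepsilon\in(0,\frac14)$, and put $L:=\ln(1/f)$. Consider instances with $\mathcal D_1=\{\rho\}$, $|\mathcal D_2|=m$ and $d=m+3$, in which every $\sigma\in\mathcal D_2$ satisfies
\begin{equation}\label{eq:pairs}
|\ln F(\rho,\sigma)+L|\le\varepsilon L,\qquad C(\rho,\sigma)\ge(2-\varepsilon)L .
\end{equation}
It is NP-hard to distinguish the following two cases.
\begin{enumerate}
\item[(i)] $\overline C\le(1+\varepsilon)L$, and for all $0<\delta\le e^{-m^\varepsilon}$,
\begin{equation*}
n^\ast(\delta)\ge(1-\varepsilon)\ln(1/\delta)/L .
\end{equation*}
\item[(ii)] $\underline C\ge(2-\varepsilon)L$, and for all $0<\delta\le e^{-m^\varepsilon}$,
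\begin{equation*}
n^\ast(\delta)\le(\tfrac12+\varepsilon)\ln(1/\delta)/L .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose a constant $\gamma$ as in \eqref{eq:gamma} with $\gamma\le\min\{\varepsilon L/20,\varepsilon/2\}$. Take $k=\lfloor\nu^{\varepsilon/2}\rfloor$ and $N=\lceil\nu^{1-\varepsilon/2}\rceil$. By Theorem~\ref{th:clique}, it is NP-hard to distinguish $\omega(G)\ge N$ from $\omega(G)\le k$. We may assume that $\nu$ is large, so that \eqref{eq:gap} holds.

The Appendix rounds the states of Section~\ref{sec:construction} to rational states in polynomial time, and verifies \eqref{eq:pairs}. Rounding changes $P_{e,\min}(n)$ by a factor between $e^{-\gamma n}$ and $e^{\gamma n}$.

If $\omega(G)\ge N$, Proposition~\ref{prop:lower} gives
\begin{equation*}
\overline C\le L+10\gamma,\qquad n^\ast(\delta)\ge\frac{\ln(1/\delta)-\ln(2m)}{L+10\gamma}.
\end{equation*}
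If $\omega(G)\le k$, Proposition~\ref{prop:upper} gives
\begin{equation*}
\underline C\ge2L-5\gamma,\qquad n^\ast(\delta)\le\max\Bigl\{n_0,\Bigl\lceil\frac{\ln(1/\delta)}{2L-5\gamma}\Bigr\rceil\Bigr\}.
\end{equation*}
Both $\ln(2m)$ and $n_0=O(\nu^{\varepsilon/2}\ln^2\nu)$ are $o(m^\varepsilon)$. For large $\nu$, these bounds imply (i) and (ii), respectively.
\end{IEEEproof}

Fidelities can be computed to any polynomial number of digits in polynomial time. By \eqref{eq:sandwich}, both $\underline C$ and $\overline C$ can therefore be approximated efficiently within any fixed factor above two. By Theorem~\ref{th:main}, every fixed factor below two is NP-hard. The same hardness holds for $n^\ast(\delta)$ at $\delta=2^{-m}$, where the bounds of Theorem~\ref{th:known} have ratio $2+o(1)$ on the instances above.

The construction also has an unconditional consequence. For large complete graphs, \eqref{eq:pairs} and case (i) hold together. So the exponent for one state against finitely many can come arbitrarily close to half the worst pairwise Chernoff divergence. The factor $\frac12$ that follows from the fidelity bound of \cite{audenaert2014} is thus optimal.

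\begin{remark}
Theorem~\ref{th:main} does not cover constant $\delta$. If $F_{\max}$ is bounded away from one, only $n=O(\ln(m/\delta))$ copies are relevant, and $P_{e,\min}(n)$ is a semidefinite program on matrices of size $d^n$. For constant $\delta$, this size is quasi-polynomial.
\end{remark}

\section{Asymmetric Composite QHT}
Let $\mathcal D_1=\{\rho\}$ and $\mathcal D_2=\{\sigma_1,\dots,\sigma_m\}$. The Stein exponent is
\begin{equation*}
\mathsf S:=\lim_{a\downarrow0}\liminf_{n\to\infty}-\frac1n\ln\min_{\Pi:\,\alpha_n(\Pi)\le a}\beta_n(\Pi).
\end{equation*}
It equals the regularized relative entropy between $\rho^{\otimes n}$ and the closest mixture of the $\sigma_j^{\otimes n}$ \cite{berta2021}. The worst pair approximates it within a factor $m$:
\begin{equation}\label{eq:msplit}
\frac1m\min_jD(\rho\|\sigma_j)\le\mathsf S\le\min_jD(\rho\|\sigma_j).
\end{equation}
Both bounds follow from the quantum Stein lemma \cite{hiai1991,ogawa2000}. For the lower one, split the copies into $m$ groups, test against $\sigma_j$ on group $j$, and accept if all groups accept.

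We show that this factor is nearly optimal. Let $G$ be a graph on $\{1,\dots,m\}$, and let $\sim$ now refer to $G$. Work in dimension $d=m+1$, with basis $\ket0,\ket1,\dots,\ket m$. Put $\theta:=1/(2m)$ and
\begin{align*}
V_j&:=\operatorname{span}\bigl(\{\theta\ket0+\ket j\}\cup\{\ket i:i\sim j\}\bigr),\\
\rho&:=\proj0,\qquad\sigma_j:=(1-\lambda)\frac{\Pi_{V_j}}{\dim V_j}+\lambda\frac Id .
\end{align*}
For rational $\lambda$, these matrices are real and rational.

\begin{theorem}\label{th:stein}
For $0<\lambda\le1/(4m)$ and $\omega=\omega(G)$, these states satisfy
\begin{equation*}
\Bigl(1-\frac1{2m}\Bigr)\frac{\ln(1/\lambda)}\omega-\ln2\le\mathsf S\le\frac{\ln(1/\lambda)}\omega+4\ln(3m).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For the upper bound, take a maximum clique $S$. Label its vertices by the $\omega$-th roots of unity $z_j$, $j\in S$. We apply Lemma~\ref{lem:line} with $g(z)=z^\omega-1$, $r=\sqrt\lambda$ and
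\begin{equation*}
\ket{\phi(z)}=\theta\ket0+z\sum\nolimits_{j\in S}\bar z_j\ket j .
\end{equation*}
If $|g(z)|\le r$, then \eqref{eq:root} gives $j\in S$ with $\|\phi(z)-\phi(z_j)\|^2\le4\lambda$. The vector $\phi(z_j)$ lies in $V_j$ and has squared norm at most $d$. Hence
\begin{equation*}
\proj{\phi(z)}\preceq2d\,\Pi_{V_j}+8\lambda I\preceq4d^2\sigma_j .
\end{equation*}
Since $4d^2/\theta^2\le(3m)^4$, the lemma gives
\begin{equation}\label{eq:dominate}
\rho^{\otimes n}\preceq\bigl((3m)^4\lambda^{-1/\omega}\bigr)^n\sum\nolimits_j\sigma_j^{\otimes n}.
\end{equation}
Taking the trace against a test proves the upper bound.

For the lower bound, let $y,x_1,\dots,x_m$ be the coordinates, and put
\begin{equation*}
R:=y^\omega\Cl_G\bigl((\theta x_i/y)_i\bigr).
\end{equation*}
This polynomial has degree $\omega$, equals one at $\ket0$, and vanishes on every $V_j$ by Lemma~\ref{lem:cancel}. Orthogonality of monomials gives $\|R\|^2\le(1+\theta^2)^m$. By Lemma~\ref{lem:norm}(b), the projector $\Pi_R$ onto $\ket R$ satisfies
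\begin{equation}\label{eq:block}
\tr(\Pi_R\rho^{\otimes\omega})\ge1-\tfrac1{4m},\qquad\tr(\Pi_R\sigma_j^{\otimes\omega})\le\omega\lambda .
\end{equation}
Apply it to $b=\lfloor n/\omega\rfloor$ blocks, and accept if at least $(1-\frac1{2m})b$ blocks accept. Then $\alpha_n\to0$ by the law of large numbers, and $\beta_n\le2^b(\omega\lambda)^{(1-1/(2m))b}$ by a union bound. The claim follows from $\ln(2\omega)/\omega\le\ln2$.
\end{IEEEproof}

Following \cite{frenkel2025}, let $\mathcal C(\mathcal D_2)$ be the set of $A\succeq0$ for which there are numbers $\kappa_n=e^{o(n)}$ such that $\tr(\Pi A^{\otimes n})\le\kappa_n\beta_n(\Pi)$ for all $n$ and all tests $\Pi$. Their Problem (I.16) asks for an efficiently verifiable description of this hull.

\begin{corollary}
For a pure state $\rho$ and a list $\mathcal D_2$ of $m$ real positive definite states in dimension $m+1$, the following tasks are NP-hard:
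\begin{enumerate}
\item[(a)] approximating $\mathsf S$ within a factor $m^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$;
\item[(b)] deciding whether $c\rho\in\mathcal C(\mathcal D_2)$, given a rational $c>0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), take $\lambda=2^{-m^2}$. Theorem~\ref{th:stein} gives $\mathsf S=(1+o(1))\,m^2\ln2/\omega(G)$, uniformly in $G$. Now apply Theorem~\ref{th:clique} with parameter $\varepsilon/3$.

For (b), we decide whether $\omega\ge N$. Take $\lambda=(3m)^{-5mN}$ and $c=(3m)^{-5m-4}$. If $\omega\ge N$, then \eqref{eq:dominate} gives membership with $\kappa_n=m$. Conversely, apply the definition of membership to tensor powers of $\Pi_R$. By \eqref{eq:block}, it forces $c^\omega\le2\omega\lambda$, and hence $c\le2\lambda^{1/\omega}$. If $\omega<N$, then $N/\omega\ge1+1/m$, so $2\lambda^{1/\omega}\le2(3m)^{-5m-5}<c$.
\end{IEEEproof}

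\section{Conclusion}
For explicitly listed uncertainty sets, we determined how well the symmetric exponent can be approximated in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. The threshold is the factor two already achieved by the fidelity, and the hardness extends to the sample complexity at small error. For the Stein exponent of one state against $m$, the worst-pair factor $m$ in \eqref{eq:msplit} cannot be improved to $m^{1-\varepsilon}$. Our reductions leave open the complexity for a fixed number of states, for convex uncertainty sets, and for states whose eigenvalues are all at least inverse polynomial.

\appendix
\subsection{Rounding in the Proof of Theorem~\ref{th:main}}
We use the states of Section~\ref{sec:construction}. The state $\rho$ is already rational. For each $j$, round the entries of $\sigma_j$ on $\mathcal K$, keeping the matrix Hermitian, and adjust one diagonal entry to restore unit trace. Use enough digits that the result $\tilde\sigma_j$ is within $\gamma\lambda/4$ of $\sigma_j$ in operator norm. This takes polynomial time, because $m=O(\nu\ln\nu)$ and $\ln(1/\lambda)\le m$.

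Since $\sigma_j\succeq(\lambda/2)\Pi_{\mathcal K}$, we have
\begin{equation}\label{eq:round}
e^{-\gamma}\sigma_j\preceq\tilde\sigma_j\preceq e^\gamma\sigma_j .
\end{equation}
So $\tilde\sigma_j$ is a state. Taking tensor powers shows that every $\beta_n(\Pi)$, and hence $P_{e,\min}(n)$, changes by a factor between $e^{-\gamma n}$ and $e^{\gamma n}$.

\subsection{Proof of the Pairwise Bounds \eqref{eq:pairs}}
Because $\sigma_j$ is supported on $\mathcal K$,
\begin{equation*}
F(\rho,\sigma_j)^2=f\bra0\sigma_j\ket0=f(f+\lambda)/Z_j .
\end{equation*}
By \eqref{eq:lambda}, $\lambda\le\lambda^\gamma\le\gamma f$. Together with \eqref{eq:round}, this gives $|\ln F(\rho,\tilde\sigma_j)+L|\le2\gamma\le\varepsilon L$.

The state $\sigma_j$ commutes with $\Pi_{V_j}$, and its eigenvalues on $V_j^\perp$ are at most $\lambda$. Hence $\sigma_j^\gamma\preceq\Pi_{V_j}+\lambda^\gamma I$. Since $\bra0\Pi_{V_j}\ket0=f/(1+\mu^2)\le f$,
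\begin{equation*}
\tr(\rho^{1-\gamma}\sigma_j^\gamma)\le f^{1-\gamma}(f+\lambda^\gamma)\le f^{2-\gamma}e^\gamma .
\end{equation*}
By \eqref{eq:round} and operator monotonicity of $x\mapsto x^\gamma$, we conclude that $C(\rho,\tilde\sigma_j)\ge(2-\gamma)L-2\gamma\ge(2-\varepsilon)L$.
\end{document}
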